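\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Plurality with Constant $\beta$ by Pairing the Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many voters are located in a metric space, and must select one of its points. A point $p$ is a $\beta$-plurality point if, against every rival $q$, at least half of the voters are no closer to $q$ than $\beta$ times their distance to $p$. Filtser and Filtser showed that $\beta$ can be taken to be an absolute constant: they obtained $0.557$ in Euclidean space of any dimension, and $\sqrt2-1$ in general metric spaces.

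We give proofs of both theorems that take a few lines each and yield larger constants. In both, we split the voters into pairs so that $p$ wins a vote from every pair. In Euclidean space, averaging two exchange inequalities gives $\beta=1/\sqrt3\approx0.577$, and a short optional step gives $\beta=1/\sqrt2$. In a general metric space, one triangle inequality gives $\beta=1/2$, the optimal constant, which Cookson, Deltl, and Oh recently derived from Scarf's theorem.
\end{abstract}

\section{Introduction}
In spatial voting, both the voters and the possible decisions are points of a metric space $(X,\rho)$, and each voter would like the decision to be nearby. On a line, no decision defeats the median by a majority. One way to see this is to pair the leftmost voter with the rightmost, the second from the left with the second from the right, and so on. The median lies between the members of each pair, so no rival is strictly closer to both of them.

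In the plane it can happen that every decision is defeated by another. Aronov, de Berg, Gudmundsson, and Horton~\cite{ABGH21} therefore gave the proposed decision an advantage, multiplying all distances to it by some $\beta\in(0,1]$. A decision that no rival can then defeat is a \emph{$\beta$-plurality point} (Definition~\ref{def:plurality}). We write $\beta^*_X$ for the supremum of the values $\beta$ for which every finite multiset of voters in $X$ has such a point. Throughout, $\R^d$ carries the Euclidean metric.

Aronov et al.\ proved that $\beta^*_{\R^2}=\sqrt3/2$, and that $1/\sqrt d\le\beta^*_{\R^d}\le\sqrt3/2$ for $d\ge3$. Filtser and Filtser~\cite[Theorems 1 and 4]{FF25} removed the dependence on the dimension. They showed that for every metric space $X$ and every $d$,
\begin{equation}\label{eq:FF}
\beta^*_X\ge\sqrt2-1
\qquad\text{and}\qquad
\beta^*_{\R^d}\ge\frac12\sqrt{\frac12+\sqrt3-\frac12\sqrt{4\sqrt3-3}}=0.5570\ldots
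\end{equation}
They also showed that $\beta^*_X=1/2$ when $X$ is a circle with the arc-length metric, and conjectured that no metric space is worse. Cookson, Deltl, and Oh~\cite{CDO26} proved this conjecture.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Space} & \textbf{Earlier lower bounds} & \textbf{Proved here} & \textbf{Upper bound}\\
\hline\hline
Worst metric space & $\sqrt2-1$ \cite{FF25} & $1/2$ (Theorem~\ref{thm:metric}) & $1/2$ \cite{FF25}\\
 & $1/2$ \cite{CDO26} & & \\
\hline
$\R^d$, $d\ge3$ & $1/\sqrt d$ \cite{ABGH21} & $1/\sqrt3$ (Theorem~\ref{thm:euclid}) & $\sqrt3/2$ \cite{ABGH21}\\
 & $0.557$ \cite{FF25} & $1/\sqrt2$ (Theorem~\ref{thm:better}) & \\
\hline
\end{tabular}
\caption{Bounds on $\beta^*_X$. Theorems~\ref{thm:metric} and~\ref{thm:euclid} suffice for \eqref{eq:FF}.}
\label{tbl:bounds}
\end{table}

\paragraph{Our contribution.}
We prove both parts of \eqref{eq:FF}, with larger constants, by extending the pairing argument from the line (see Table~\ref{tbl:bounds}). No outside result is needed.

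The main simplification is in the Euclidean case. The proof in~\cite{FF25} starts at the center of a smallest ball containing half of the voters. It describes the voters lost to a rival by an Apollonius ball, moves the center if it is defeated, and verifies the new point by a planar case analysis, with several inequalities checked by computer algebra. We instead take a pairing that maximizes the sum of squared distances, and select the midpoint of its shortest pair. Averaging two exchange inequalities shows that this is a $1/\sqrt3$-plurality point (Theorem~\ref{thm:euclid}). A different point, with the same pairing, achieves $1/\sqrt2$ (Theorem~\ref{thm:better}). To our knowledge, $0.557$ was the best bound previously stated for all dimensions, and the proof in~\cite{FF25} was its only proof.

For general metrics, the proof in~\cite{FF25} is already short. It uses the same smallest ball and balances two cases, according to the distance from the rival to its center. The sharp bound of~\cite{CDO26} is a special case of a theorem on clustering, proved by rounding a fractional solution whose existence follows from Scarf's theorem. Its authors also report a proof for a single center by rounding a linear program. We repeatedly discard a farthest pair of voters, and select a survivor. One triangle inequality then gives the sharp bound (Theorem~\ref{thm:metric}). Here our contribution is the proof only.

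\paragraph{Related work.}
Kellerhals and Peters~\cite{KP26} observed that $\beta$-plurality is the one-center case of proportionally fair clustering under the Droop quota. In that literature, the factor $1+\sqrt2$ for general metrics is due to Chen, Fain, Lyu, and Munagala~\cite{CFLM19}, and the factor $2$ for Euclidean space to Micha and Shah~\cite{MS20}. These factors correspond to $1/\beta$.

Our constructions come from the study of long geometric matchings. Greedy matching is classical (see, e.g.,~\cite{Epp99}), as is the use of a matching to bound from below the distances to an arbitrary center (see Fekete and Meijer~\cite{FM00}). The idea of selecting the midpoint of the shortest edge of a maximum matching is due to Eppstein~\cite{Epp}. He applied it, with unsquared lengths, to a conjecture of Fingerhut, and Bereg et al.~\cite{BCF19} sharpened his analysis. Huemer, P\'erez-Lantero, Seara, and Silveira~\cite{HPSS19} studied red--blue matchings in the plane that maximize the sum of squared lengths, and showed that the disks having the edges as diameters share a point. Pirahmad, Polyanskii, and Vasilevskii~\cite{PPV21} extended this to all dimensions. Our proof of Theorem~\ref{thm:better} adapts their argument.

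\section{General Metric Spaces}
We work with the definition of~\cite{FF25}. Voters at the same location count as different voters.

\begin{definition}\label{def:plurality}
Let $V$ be a finite nonempty multiset in a metric space $(X,\rho)$, and let $\beta\in(0,1]$. For $p,q\in X$, say that $p$ \emph{wins} the voter $v\in V$ against $q$ if $\beta\cdot\rho(p,v)\le\rho(q,v)$. The point $p$ is a \emph{$\beta$-plurality point} if it wins at least $|V|/2$ voters against every $q\in X$.
\end{definition}

A $\beta$-plurality point remains one when $\beta$ is decreased.\footnote{In~\cite{ABGH21}, tied voters abstain. This does not change $\beta^*_X$: if $q\ne p$, any decrease in $\beta$ makes the inequality strict for all the voters won by $p$.}

\begin{theorem}\label{thm:metric}
For every finite nonempty multiset $V$ in a metric space $(X,\rho)$, one of the voters is a $\frac12$-plurality point. In particular, $\beta^*_X\ge\frac12>\sqrt2-1$.
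\end{theorem}

\begin{proof}
As long as at least three voters remain, remove two of them that are farthest apart. Let $p$ be one of the one or two survivors, and fix $q\in X$. Consider a removed pair $\{a,b\}$, named so that $\rho(q,a)\ge\rho(q,b)$. As $p$ was present when this pair was removed,
\[
\rho(p,a)\le\rho(a,b)\le\rho(q,a)+\rho(q,b)\le2\rho(q,a).
\]
Thus $p$ wins a voter from every removed pair. It also wins its own vote, and hence at least half of the survivors.
\end{proof}

\section{Euclidean Space}
In Euclidean space we choose the pairs using squared distances.

\begin{theorem}\label{thm:euclid}
For every $d$, every finite nonempty multiset $V$ in $\R^d$ has a $\frac1{\sqrt3}$-plurality point. In particular, $\beta^*_{\R^d}\ge\frac1{\sqrt3}>0.577$.
\end{theorem}

\begin{proof}
Duplicating every voter does not change the $\beta$-plurality points, so assume that $|V|$ is even. Split $V$ into pairs $\{a,b\}$ so as to maximize $\sum\|a-b\|^2$, and let $p$ be the midpoint of a shortest pair in this pairing. Place the origin at $p$, so that this pair is $\{x,-x\}$.

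Let $\{a,b\}$ be any other pair. It can exchange partners with $\{x,-x\}$ in two ways, and neither increases the sum:
\begin{align*}
\|a-x\|^2+\|b+x\|^2&\le\|a-b\|^2+4\|x\|^2,\\
\|a+x\|^2+\|b-x\|^2&\le\|a-b\|^2+4\|x\|^2.
\end{align*}
The average of the left-hand sides is $\|a\|^2+\|b\|^2+2\|x\|^2$. Since $2\|x\|\le\|a-b\|$, we get
\[
\|a\|^2+\|b\|^2\le\|a-b\|^2+2\|x\|^2\le\tfrac32\|a-b\|^2,
\]
which clearly holds for the pair $\{x,-x\}$ as well. Hence, for every $q\in\R^d$ and every pair $\{a,b\}$,
\[
\|a\|^2+\|b\|^2\le\tfrac32\bigl(\|a-q\|+\|b-q\|\bigr)^2\le3\|a-q\|^2+3\|b-q\|^2.
\]
So every pair contains a voter $v$ with $\|v-p\|=\|v\|\le\sqrt3\,\|v-q\|$, and $p$ wins at least half of the voters against $q$.
\end{proof}

This completes the proof of \eqref{eq:FF}.

\paragraph{Remark 1.}
The midpoint is convenient, but the same pairing admits a better center. If $p$ lies in the ball with diameter $ab$ for every pair $\{a,b\}$, then the factor $\frac32$ above can be replaced by $1$. Such a point exists by the work of Pirahmad et al.~\cite{PPV21}. This gives the following bound, which is proved in full in Appendix~\ref{app:better}.

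\begin{theorem}\label{thm:better}
For every $d$, every finite nonempty multiset $V$ in $\R^d$ has a $\frac1{\sqrt2}$-plurality point.
\end{theorem}

\section{Conclusion}
In each of our proofs a single pairing, chosen before the rival is known, certifies that $p$ wins half of the votes. For general metric spaces, such a certificate attains the optimal constant $\frac12$. For Euclidean space with $d\ge3$, Theorem~\ref{thm:better} and the upper bound of~\cite{ABGH21} give $\frac1{\sqrt2}\le\beta^*_{\R^d}\le\frac{\sqrt3}2$. Filtser and Filtser~\cite{FF25} conjectured that the upper bound is the true value. We do not settle that conjecture.

\appendix
\section{Proof of Theorem~\ref{thm:better}}\label{app:better}
The function $H$ below, and the idea of minimizing it, are from~\cite{PPV21}. Because both exchanges of partners are available to us, we can write down a direction of descent explicitly.

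\begin{proof}
Take the pairing from the proof of Theorem~\ref{thm:euclid}, and let $H(z)$ be the maximum of $\ip{a-z}{b-z}$ over its pairs $\{a,b\}$. The function $H$ is continuous and tends to infinity with $\|z\|$, so it has a minimizer $p$. Place the origin at $p$, and put $h=H(0)$.

Suppose that $h>0$. Call a pair $\{a,b\}$ \emph{tight} if $\ip ab=h$. Fix a tight pair $\{x,y\}$, and let $u=x+y$. For any other tight pair $\{a,b\}$, neither exchange of partners increases the sum of squared distances. Expanding the squares, this says that
\[
\ip ax+\ip by\ge2h\qquad\text{and}\qquad\ip ay+\ip bx\ge2h.
\]
Adding gives $\ip{a+b}{u}\ge4h$. This also holds for $\{x,y\}$ itself, as $\|x+y\|^2=\|x-y\|^2+4h$. Thus, for small $\varepsilon>0$, every tight pair satisfies
\[
\ip{a-\varepsilon u}{b-\varepsilon u}\le h-4\varepsilon h+\varepsilon^2\|u\|^2<h,
\]
while the values of the other pairs stay below $h$ by continuity. Then $H(\varepsilon u)<H(0)$, a contradiction.

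Therefore $\ip ab\le0$ for every pair $\{a,b\}$, and for every $q\in\R^d$,
\[
\|a\|^2+\|b\|^2\le\|a-b\|^2\le2\|a-q\|^2+2\|b-q\|^2.
\]
So every pair contains a voter $v$ with $\|v-p\|\le\sqrt2\,\|v-q\|$.
\end{proof}

\end{document}
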